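# ON THE VALUE OF KNOWING POSITION AND LENGTH IN LONG TANDEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an optimal tandem of one-bit sensors, the thresholds of a sensor depend on its position $i$ and on the length $n$ of the tandem. We ask what is lost when one of these numbers is unknown. The observations are i.i.d. under each of two hypotheses, with equivalent laws and an unbounded log-likelihood ratio, and sensors may randomize. For every such pair of laws, we determine the optimal error probability to within a factor of the order of its logarithm.

When $n$ is unknown, and one tail of the log-likelihood ratio eventually dominates the other, we find the best decay rate that can be sustained for all large $n$. Its exponent is set by the *lighter* tail, up to an additive $O(\log n)$. With known $n$, the exponent is set by the *heavier* tail, up to a factor of 2. For zero-mean Gaussians with variance ratio $R>1$, the best power of $1/n$ drops from $R-1$ to $(R-1)/(R+1)$.

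When $i$ is unknown, the exponent shrinks asymptotically by a factor of at most $2$, and of at most $e^{1/e}$ along a subsequence. Both constants are tight.

*Index Terms*— Decentralized detection, tandem, unknown horizon, identical sensors, finite memory.

## 1. INTRODUCTION

Let sensors $1,\ldots,n$ observe $X_1,\ldots,X_n$, which are i.i.d. with law $\mathbb P_j$ under hypothesis $H_j$, $j=0,1$. Sensor $i$ passes the bit $Y_i=\gamma_i(Y_{i-1},X_i)$ to its successor, where $Y_0$ is a constant chosen by the designer. Sensors may randomize privately, which we model by including an independent uniform variable in $X_i$. Write
$$\alpha_i=\mathbb P_0(Y_i=1),\qquad \beta_i=\mathbb P_1(Y_i=0).$$
For priors $\pi_0,\pi_1>0$, the error probability is $P_e(n)=\pi_0\alpha_n+\pi_1\beta_n$, and $P_e^*(n)$ is its infimum over all strategies. We call $-\log P_e(n)$ the *exponent*.

We assume throughout that $\mathbb P_0$ and $\mathbb P_1$ are equivalent and that $L=\log\frac{d\mathbb P_1}{d\mathbb P_0}$ is unbounded. If $L$ is bounded, the error probability does not tend to zero [1, 2].

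Tay, Tsitsiklis, and Win [3] proved that $P_e^*(n)$ decays sub-exponentially. They gave the lower bound $\Omega(e^{-cn^d})$, $d>1/2$, for finite Kullback-Leibler (KL) divergences, and $\Omega(e^{-c(\log n)^d})$, $d>1$, under an exponential moment condition. Their proofs use optimal thresholds $t_{i,n}$, which carry two indices. Their tightness example, in contrast, uses one threshold that depends only on $n$. This raises the question studied here: which of the two indices does a sensor need?

We compare $P_e^*(n)$ with two restricted classes of strategies. A *length-free* strategy is a single sequence $\gamma_1,\gamma_2,\ldots$ used for every $n$, so that the tandem can be extended without being reprogrammed. An *identical* strategy has $\gamma_1=\cdots=\gamma_n$, where the rule and $Y_0$ may depend on $n$. The infimum of $P_e(n)$ over identical strategies is denoted by $P_e^{\rm id}(n)$.

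Both classes have appeared before. The consistent test in [1] is length-free, and so are the myopic rules of social learning, for which rates under particular tail conditions are given in [4]. Identical rules are asymptotically optimal in the parallel configuration [5]. In a tandem they are the time-invariant finite-memory tests of [6], studied for finite $n$ in [7, 8]. Reference [8] finds an exponent of order $\sqrt{\log n}$ for a Gaussian shift, and [9] computes thresholds for symmetric problems. We are not aware of earlier work that determines the best length-free rate, or the largest loss from identical rules.

We express the three exponents in terms of the two tails of $L$. The optimal exponent is given by a two-dimensional recursion, for every pair of laws. When one tail eventually dominates, the length-free exponent is given by an integral. If the tails are equal, knowing $n$ is worth almost nothing. If $L$ is bounded on one side, however, every length-free strategy has
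$$P_e(n)\ge \frac{c}{n\log^2 n}\quad\text{for infinitely many } n,$$
although $P_e^*(n)$ can be a stretched exponential. Knowing the position is never worth that much, since
$$\limsup_{n\to\infty}\frac{\log P_e^*(n)}{\log P_e^{\rm id}(n)}\le 2,\qquad \liminf_{n\to\infty}\frac{\log P_e^*(n)}{\log P_e^{\rm id}(n)}\le e^{1/e}. \tag{1}$$

Section 2 treats unrestricted strategies, Section 3 length-free strategies, and Section 4 identical strategies. Section 5 shows that (1) is tight and works out examples. Section 6 concludes.

## 2. KNOWN POSITION AND LENGTH

In this section we determine $P_e^*(n)$, the benchmark for the restricted classes. For real $t$, define the tails
$$p(t)=-\log\mathbb P_1(L\le t),\qquad q(t)=-\log\mathbb P_0(L\ge -t),$$
with values in $[0,\infty]$. They are nonincreasing, and as $t\to\infty$ they behave like $\mathbb P_1(L>t)$ and $\mathbb P_0(L<-t)$. Let
$$h=\max\{p,q\},\qquad K=h(0),\qquad \pi_*=\min\{\pi_0,\pi_1\}.$$
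Since $L$ takes both signs, $p(0)$ and $q(0)$ are positive and finite. Since $L$ is unbounded, $h(t)>0$ for all $t$.

A rule is the same as a pair of events $U_i=\{\gamma_i(0,X_i)=1\}$ and $D_i=\{\gamma_i(1,X_i)=0\}$, and we have
$$\alpha_i=\alpha_{i-1}\mathbb P_0(D_i^c)+(1-\alpha_{i-1})\mathbb P_0(U_i), \tag{2}$$
$$\beta_i=\beta_{i-1}\mathbb P_1(U_i^c)+(1-\beta_{i-1})\mathbb P_1(D_i). \tag{3}$$

**Lemma 1.** *Let $t$ be real.*

*(i) For every event $S$,*
$$\mathbb P_1(S^c)\ge e^{-p(t)}-e^t\,\mathbb P_0(S),\qquad \mathbb P_0(S^c)\ge e^{-q(t)}-e^t\,\mathbb P_1(S).$$
*In particular, $\mathbb P_1(S)\le p(t)+e^t\,\mathbb P_0(S)$.*

*(ii) Let $0\le s<\infty$. If $s\le p(t)$, there is an event $U$ with $\mathbb P_1(U^c)=e^{-s}$ and $\mathbb P_0(U)\le se^{-t}$. If $s\le q(t)$, there is an event $D$ with $\mathbb P_0(D^c)=e^{-s}$ and $\mathbb P_1(D)\le se^{-t}$.*

*Proof.* We have $\mathbb P_1(S^c)\ge\mathbb P_1(L\le t)-\mathbb P_1(S\cap\{L\le t\})$, and the last term is at most $e^t\mathbb P_0(S)$. For (ii), use the randomization to choose $U\subseteq\{L>t\}$ with $\mathbb P_1(U)=1-e^{-s}\le s$. The other statements are symmetric. □

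For $t\ge0$, consider the recursion
$$a_0=b_0=t,\qquad a_{k+1}=a_k-q(b_k),\qquad b_{k+1}=b_k-p(a_k), \tag{4}$$
stopped at the first index $N(t)$ at which $\min\{a_k,b_k\}\le0$. Define
$$G(n)=\sup\{t\ge0: N(t)\le n\}.$$
Each step lowers $a_k+b_k$ by at least $h(t)$, and lowers each coordinate by at most $K$. Hence $G(n)$ is finite and tends to infinity.

**Proposition 1.** *For every $n$,*
$$\frac{\pi_*e^{-K}}{8}\,e^{-G(n)}\le P_e^*(n)\le (G(n)+K+1)\,e^{-G(n)}.$$

*Proof.* For the upper bound, take any $t$ with $m=N(t)\le n$. For $k<m$, let sensor $n-k$ use $U=\{L>a_k\}$ and $D=\{L<-b_k\}$. The earlier sensors relay $Y_0$, which we set to $0$ if $b_m\le0$ and to $1$ otherwise. By (2),
$$e^{a_k}\alpha_{n-k}\le e^{a_{k+1}}\alpha_{n-k-1}+p(a_k).$$
The choice of $Y_0$ gives $e^{a_m}\alpha_{n-m}\le1$. Also, $\sum_{k<m}p(a_k)=t-b_m\le t+K$. Hence $\alpha_n\le(t+K+1)e^{-t}$, and the same argument applies to $\beta_n$. Now let $t$ approach $G(n)$.

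For the lower bound, we use Lemma 1 of [3]: some optimal strategy compares $L$ with thresholds satisfying $t_{i,n}(1)\le t_{i,n}(0)$, where the argument is the incoming bit. Neither randomization nor the choice of $Y_0$ lowers the unrestricted optimum. We may therefore take $Y_0=0$ and $U_i\cap D_i=\emptyset$.

As in [3], we study the event $M_i=(U_i\cup D_i)^c$ on which sensor $i$ relays its input, but we follow the two hypotheses separately. Put $x_k=\prod_{i>n-k}\mathbb P_0(M_i)$ and $y_k=\prod_{i>n-k}\mathbb P_1(M_i)$. Splitting according to the last sensor that does not relay gives
$$\alpha_n=\sum_{k<n}x_k\mathbb P_0(U_{n-k}),\qquad \beta_n=y_n+\sum_{k<n}y_k\mathbb P_1(D_{n-k}).$$

Fix $t>G(n)$, so that $a_k,b_k>0$ for all $k\le n$. Suppose that $\alpha_n,\beta_n\le e^{-t-K}/8$. The numbers
$$\eta_k=2e^{t+K}\big(x_k\mathbb P_0(U_{n-k})+y_k\mathbb P_1(D_{n-k})\big)$$
then sum to at most $1/2$, so $g_k=\prod_{l<k}(1-\eta_l)\ge1/2$. We claim that
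$$x_k\ge g_ke^{a_k-t},\qquad y_k\ge g_ke^{b_k-t},\qquad 0\le k\le n. \tag{5}$$
This is clear for $k=0$. If it holds for some $k<n$, then
$$e^{a_k}\mathbb P_0(U_{n-k})+e^{b_k}\mathbb P_1(D_{n-k})\le e^{-K}\eta_k.$$
Using Lemma 1(i), $b_k>0$, and $p(a_k)\le K$, we obtain
$$\mathbb P_1(M_{n-k})\ge e^{-p(a_k)}-e^{a_k}\mathbb P_0(U_{n-k})-\mathbb P_1(D_{n-k})\ge e^{-p(a_k)}(1-\eta_k).$$
Similarly, $\mathbb P_0(M_{n-k})\ge e^{-q(b_k)}(1-\eta_k)$, which proves (5) for $k+1$.

It follows that $\beta_n\ge y_n\ge e^{-t}/2$, a contradiction. Thus $P_e^*(n)\ge\pi_*e^{-t-K}/8$, and we let $t\downarrow G(n)$. □

The recursion can be compared with the increasing function $H(t)=\int_0^t ds/h(s)$.

**Lemma 2.** *We have $G(n)\le H^{-1}(n)$. If $p=q$, then also $G(n)\ge H^{-1}(n)-K$.*

*Proof.* Let $m_k=\max\{0,\min\{a_k,b_k\}\}$. For $k<N(t)$ we have $m_k-m_{k+1}\le h(m_k)$. Since $1/h$ is nondecreasing, $H(m_k)-H(m_{k+1})\le1$. Hence $H(t)\le N(t)$, which gives the first claim.

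If $p=q$ and $t>G(n)$, then for each $k<n$ the interval $[a_{k+1}+K,a_k+K]$ has length $h(a_k)$ and lies to the right of $a_k$. It contributes at least $1$ to $H(t+K)$, so $H(t+K)\ge n$. □

## 3. UNKNOWN LENGTH

The strategy of Proposition 1 is designed backwards from the last sensor, and it may leave one error probability large until late in the tandem. A length-free strategy has to keep both small at all times. We find the cost of doing so under the following condition. The case of a dominant left tail follows by exchanging the hypotheses.

**Assumption 1.** *We have $q(t)\le p(t)$ for all sufficiently large $t$.*

For $t\ge0$, let
$$v(t)=\inf_{w\ge0}\ \max\big\{q(t-w),\ e^{-w}p(t+w)\big\}, \tag{6}$$
and define $F(n)$ by
$$\int_0^{F(n)}\frac{dt}{v(t)}=n.$$

Informally, $v(t)$ is the speed at which the exponent can grow when it equals $t$. False alarms may be erased on evidence that is weaker by a factor $e^w$. The true alarms erased with them must then be restored $e^w$ times faster, which calls for evidence that is stronger by the same factor.

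The function $v$ is nonincreasing. Under Assumption 1, $p$ is positive everywhere, and
$$q(t)\le v(t)\le h(t),\qquad v(t)\ge\min\{q(0),e^{-t}p(2t)\}>0. \tag{7}$$
The last bound follows by treating $w\ge t$ and $w<t$ separately. Thus $F$ is well defined and tends to infinity. Its increments $\rho_i=F(i)-F(i-1)$ satisfy
$$v(F(i))\le\rho_i\le v(F(i-1))\le K. \tag{8}$$

The following is our main result.

**Proposition 2.** *Suppose that Assumption 1 holds.*

*(i) There is a length-free strategy with $P_e(n)=O\big(F(n)e^{-F(n)}\big)$.*

*(ii) Every length-free strategy has $P_e(n)\ge F(n)^{-2}e^{-F(n)}$ for infinitely many $n$.*

*Proof.* (i) Finitely many initial rules may be chosen arbitrarily. For large $i$, put $t=F(i-1)$, so that $v(t)\le h(t)=p(t)$. The set
$$W=\{w\ge0: e^{-w}p(t+w)\ge v(t)\}$$
is a bounded interval containing $0$. Choose $w\in W$ with $w+1\notin W$. By (6) and (8),
$$\rho_i\le q(t-w-1),\qquad s:=e^w\rho_i\le p(t+w)\le K.$$
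Lemma 1(ii) now provides a rule with
$$\mathbb P_1(U_i^c)=e^{-s},\quad \mathbb P_0(U_i)\le\rho_ie^{-t},\quad \mathbb P_0(D_i^c)=e^{-\rho_i},\quad \mathbb P_1(D_i)\le se^{1-t}.$$

Let $\bar\alpha_i=e^{F(i)}\alpha_i$, $\bar\beta_i=e^{F(i)}\beta_i$, and $z=s-\rho_i\in[0,K]$. By (2) and (3),
$$\bar\alpha_i\le\bar\alpha_{i-1}+e^K\rho_i,\qquad \bar\beta_i\le e^{-z}\bar\beta_{i-1}+e^{K+1}(z+\rho_i).$$
Since $z\le(1+K)(1-e^{-z})$, the second inequality implies
$$\bar\beta_i\le\max\{\bar\beta_{i-1},(1+K)e^{K+1}\}+e^{K+1}\rho_i.$$
Iterating shows that $\bar\alpha_n$ and $\bar\beta_n$ are $O(F(n))$.

(ii) Suppose that $P_e(n)<F(n)^{-2}e^{-F(n)}$ for all large $n$. We group the sensors into blocks, as in the impossibility proof for bounded $L$ in [10]. For a large integer $j$, let
$$I_j=\{i: j\le F(i-1)<j+1\},\qquad \Delta_j=\sum_{i\in I_j}\rho_i\le1+K,$$
and put
$$t=j+1+K,\qquad \epsilon=j^{-2}e^{-j}/\pi_*,\qquad \delta=\epsilon e^t=O(j^{-2}).$$
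For $i\in I_j$, the four probabilities $\alpha_{i-1},\alpha_i,\beta_{i-1},\beta_i$ are at most $\epsilon$, and $v(t)\le\rho_i$ by (8). Choose $w\ge0$ with
$$\max\{q(t-w),\,e^{-w}p(t+w)\}\le(1+\delta)v(t). \tag{9}$$
For large $j$ we have $\epsilon\le\delta\le1/16$ and $q(t-w)\le\log2$.

Note that $\alpha_{i-1}>0$, since otherwise equivalence would force $\beta_{i-1}=1$. Define
$$x_i=e^{t-w}\mathbb P_1(D_i),\qquad y_i=\min\{1,\mathbb P_0(U_i)/\alpha_{i-1}\}.$$
Equations (2) and (3) give $\mathbb P_0(U_i),\mathbb P_1(D_i)\le2\epsilon$. Therefore $x_i\le1/8$ and $\mathbb P_0(U_i)\le2\epsilon y_i$. By (2) and Lemma 1(i),
$$\frac{\alpha_i}{\alpha_{i-1}}\ge e^{-q(t-w)}-x_i+\frac{y_i}{2}\ge e^{-q(t-w)}(1-2x_i)\Big(1+\frac{y_i}{2}\Big).$$
Taking logarithms and using (9), we get
$$\log\frac{\alpha_i}{\alpha_{i-1}}\ge-(1+\delta)\rho_i-4x_i+\frac{y_i}{3}. \tag{10}$$

We next bound the $x_i$, using the fact that $\beta_i$ stays small. Equation (3) can be written as
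$$(1-\beta_{i-1})\mathbb P_1(D_i)=\beta_i-\beta_{i-1}+\beta_{i-1}\mathbb P_1(U_i).$$
Summing over $I_j$ and applying Lemma 1(i) at $t+w$ yields
$$\frac12\sum_{i\in I_j}\mathbb P_1(D_i)\le\epsilon+\epsilon\sum_{i\in I_j}\big(p(t+w)+2\epsilon e^{t+w}y_i\big).$$
We multiply by $2e^{t-w}$ and use (9) again to obtain
$$\sum_{i\in I_j}x_i\le2\delta+2\delta(1+\delta)\Delta_j+4\delta^2\sum_{i\in I_j}y_i. \tag{11}$$

Since $16\delta^2<1/3$, inequalities (10) and (11) give
$$\sum_{i\in I_j}\log\frac{\alpha_i}{\alpha_{i-1}}\ge-\Delta_j-O(j^{-2}).$$
Summing over blocks, we find that $\log\alpha_n\ge-F(n)-O(1)$ whenever $n$ is large and ends a block. This contradicts $\pi_0\alpha_n<F(n)^{-2}e^{-F(n)}$. □

Part (ii) has to allow exceptional values of $n$. By running optimal strategies on consecutive segments, a length-free strategy can attain $P_e^*(m)$ at the end of a segment of any length $m$.

We now show how little the heavier tail contributes to $F$. With the convention $1/0=\infty$, let
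$$Q(n)=\sup\Big\{t\ge0:\int_0^t\frac{ds}{q(s)}\le n\Big\}.$$

**Corollary 1.** *Under Assumption 1,*
$$Q(n)\le F(n)\le Q(n)+\log(1+Kn)+2.$$
*If $L$ is bounded below, there is a $c>0$ such that every length-free strategy has $P_e(n)\ge c/(n\log^2n)$ for infinitely many $n$. If $p=q$, some length-free strategy has $P_e(n)=O\big(P_e^*(n)\log(1/P_e^*(n))\big)$.*

*Proof.* The lower bound on $F$ follows from $v\ge q$. For the upper bound, take $w=\log(1+Kn)$. By (6), $1/v(s+w)\ge\min\{1/q(s),n\}$ for $s\ge0$. It suffices to show that this minimum has integral at least $n$ over $[0,Q(n)+2]$. If $1/q(Q(n)+1)\ge n$, the last unit interval contributes $n$. Otherwise the minimum equals $1/q$ on $[0,Q(n)+1]$, and the definition of $Q$ applies.

If $L$ is bounded below, then $Q$ is bounded, and we use Proposition 2(ii). If $p=q$, then $v=h$, so $G\le F\le G+K$ by Lemma 2. We then combine Propositions 1 and 2(i). □

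## 4. UNKNOWN POSITION

We turn to identical strategies. Let
$$T(n)=\sup\{t\ge0: nh(t)\ge t\},$$
which is finite and tends to infinity. The upper bound below uses the rule from [2, 3] in which any one sensor can raise a permanent alarm. The lower bound shows that other identical rules do essentially no better.

**Lemma 3.** *For all large $n$,*
$$\frac{\pi_*}{32\,T(n)}\,e^{-T(n)}\le P_e^{\rm id}(n)\le T(n)\,e^{-T(n)}.$$

*Proof.* Let $1\le t<T(n)$, and assume by symmetry that $p(t)\ge t/n$. Take $Y_0=0$, $D=\emptyset$, and the event $U$ of Lemma 1(ii) with $s=t/n$. Then $\beta_n=e^{-t}$ and $\alpha_n\le te^{-t}$. Letting $t\uparrow T(n)$ gives the upper bound.

Now let $t>T(n)$ and $\epsilon=1/(32t)$. Suppose that an identical strategy has $\alpha_n,\beta_n\le\epsilon e^{-t}$. By symmetry, take $Y_0=0$. With $u_j=\mathbb P_j(U)$, $d_j=\mathbb P_j(D)$, and $s_j=u_j+d_j$, we have
$$\alpha_n=u_0\sum_{k<n}(1-s_0)^k,\qquad \beta_n=(1-s_1)^n+d_1\sum_{k<n}(1-s_1)^k. \tag{12}$$

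By (2) and (3), $\alpha_n\ge\min\{u_0,1-d_0\}$ and $\beta_n\ge\min\{1-u_1,d_1\}$. By equivalence, events of vanishing probability under one law have vanishing probability under the other. So for large $n$, the numbers $u_0,u_1,d_0,d_1$ are either all at most $1/4$ or all at least $3/4$. In the second case, the formula
$$\mathbb P_j(Y_n=1)=\frac{u_j}{s_j}\big(1-(1-s_j)^n\big)$$
gives $\alpha_n\ge3/7$ for odd $n$ and $\beta_n\ge3/7$ for even $n$, which is impossible. Hence $s=\max\{s_0,s_1\}\le1/2$.

Since $(1-s)^n\le\beta_n\le1/2$, both sums in (12) are at least $1/(2s)$. Thus $u_0,d_1\le2s\epsilon e^{-t}$. Applying Lemma 1(i) under each hypothesis gives
$$1-s\ge e^{-h(t)}-4\epsilon s\ge e^{-t/n}-4\epsilon s.$$
This implies $ns\le2t$ and $(1-s)(1+8\epsilon s)\ge e^{-t/n}$. Therefore
$$\beta_n\ge(1-s)^n\ge e^{-t-8\epsilon ns}\ge e^{-t-1/2},$$
a contradiction. Letting $t\downarrow T(n)$ completes the proof. □

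**Proposition 3.** *We have $T(n)\le G(n)\le2T(n)$ for all $n$, and*
$$\liminf_{n\to\infty}G(n)/T(n)\le e^{1/e}.$$
*Consequently, (1) holds. If $h(\lambda t)/h(t)\to0$ as $t\to\infty$ for every $\lambda>1$, then $G(n)/T(n)\to1$.*

*Proof.* One fixed coordinate in (4) falls by at least $h(t)$ at every step, so $T(n)\le G(n)$. If $t>T(n)$, then $H(2t)\ge t/h(t)>n$, so $G(n)<2t$ by Lemma 2.

Under the last hypothesis, take $t=\lambda T(n)$. For large $n$,
$$H(\lambda^2t)\ge\frac{(\lambda^2-\lambda)t}{h(\lambda t)}\ge\frac{t}{h(t)}>n.$$
Hence $G(n)\le\lambda^3T(n)$ eventually, for every $\lambda>1$.

For the limit inferior, suppose that $G(n)\ge\lambda T(n)$ for some $\lambda>1$ and all large $n$. Given a large $t$, take $n=\lceil t/h(t)\rceil$. Then $T(n)\ge t$, so $H(\lambda t)\le n$ by Lemma 2. The function $J=H-1$, whose derivative is $1/h$ almost everywhere, therefore satisfies
$$0<J(\lambda t)\le t/h(t)\quad\text{for all large }t. \tag{13}$$
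This is a differential inequality with an advanced argument. We follow the standard proof of the $1/e$ oscillation criterion (see [11]).

Integrating $J'(s)\ge J(\lambda s)/s$ over $[t,\sqrt\lambda\,t]$ gives $J(\sqrt\lambda\,t)\ge\frac12(\log\lambda)J(\lambda t)$. Thus $J$ grows at most polynomially. Let
$$\kappa=\liminf_{t\to\infty}\frac{t}{h(t)J(t)}\ge1.$$
For every $\kappa'<\kappa$, we eventually have $(\log J)'\ge\kappa'/t$, and so $J(\lambda t)\ge\lambda^{\kappa'}J(t)$. Polynomial growth forces $\kappa<\infty$, and (13) then gives $\kappa\ge\lambda^\kappa$. Hence $\lambda\le\kappa^{1/\kappa}\le e^{1/e}$.

Finally, Proposition 1 and Lemma 3 give $-\log P_e^*(n)\sim G(n)$ and $-\log P_e^{\rm id}(n)\sim T(n)$, which proves (1). □

The resulting bound $P_e^*(n)=\Omega(e^{-2T(n)})$ also sharpens Proposition 2 of [3]. If $\mathbb E_j|L|^r<\infty$ for some $r>0$ and both $j$, then $h(t)=o(t^{-r})$, so
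$$-\log P_e^*(n)=o\big(n^{1/(r+1)}\big).$$
The bound in [3] is $o(n^d)$, with $d>1/2$ for $r=1$ and $d>1/(2+r/2)$ for integers $r\ge2$. Under the exponential moment condition of [3], $h$ decays exponentially, and we obtain $P_e^*(n)=\Omega(n^{-c})$ for some $c$.

## 5. TIGHTNESS AND EXAMPLES

In this section we show that neither constant in (1) can be lowered, and we evaluate the exponents in some specific problems.

The tails of $L$ can be prescribed as follows. Take measures $\mu_+$ and $\mu_-$ on $[1,\infty)$ whose masses sum to less than one. For $x\ge1$, give the observation $x$ the weights $\mu_+(dx)$ under $H_1$ and $e^{-x}\mu_+(dx)$ under $H_0$. Give $-x$ the weights $\mu_-(dx)$ under $H_0$ and $e^{-x}\mu_-(dx)$ under $H_1$. Place the remaining mass at $0$. For large $t$, we then have
$$\mathbb P_1(L>t)=\mu_+((t,\infty)),\qquad \mathbb P_0(L<-t)=\mu_-((t,\infty)).$$
If $\mu_+=\mu_-$, then $p=q$.

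**Proposition 4.** *Each inequality in (1) holds with equality for some pair of laws with finite KL divergences.*

*Proof.* Take $p=q$ with $p(t)\sim t^{-r}$. Then $T(n)\sim n^{1/(r+1)}$, and $G(n)\sim((r+1)n)^{1/(r+1)}$ by Lemma 2. For $r=e-1$ the ratio tends to $e^{1/e}$, and the KL divergences are finite because $r>1$.

Next, let $\mu_+=\mu_-$ have mass $2^{-j^2}$ at $2^j$, for $j\ge2$. All moments of $L$ are finite. The function $h$ equals a constant $h_j$ on $[2^j,2^{j+1})$, and $h_j/h_{j-1}\to0$. For $n_j=\lfloor2^j/h_j\rfloor$ we have $T(n_j)\le2^j$. For fixed $\delta\in(0,1)$ and large $j$,
$$H\big((2-\delta)2^j\big)\le\frac{2^j}{h_{j-1}}+\frac{(1-\delta)2^j}{h_j}\le n_j.$$
By Lemma 2, $G(n_j)\ge(2-\delta)2^j-K$. Hence $G(n_j)/T(n_j)\to2$. □

**Gaussian variances.** The tightness example of [3] tests $N(0,\sigma_0^2)$ against $N(0,\sigma_1^2)$. With $R=\sigma_1^2/\sigma_0^2>1$ and $B=\frac12\log R$, we have
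$$L=-B+\frac{(R-1)X^2}{2\sigma_1^2}.$$
Thus $q(t)=0$ for $t\ge B$, and $\log p(t)=-t/(R-1)+O(\log t)$. Proposition 3 gives $G(n)\sim T(n)\sim(R-1)\log n$.

By (7), and by taking $w=t-B$ in (6), we have for large $t$
$$e^{-t}p(2t)\le v(t)\le e^{B-t}p(2t-B). \tag{14}$$
Hence $\log v(t)\sim-t(R+1)/(R-1)$, and
$$P_e^*(n)=n^{-(R-1)+o(1)},\qquad e^{-F(n)}=n^{-\frac{R-1}{R+1}+o(1)}.$$
In this problem the position is worthless to first order, while not knowing the length divides the exponent by $R+1$.

**Gaussian means.** For $N(-\mu,1)$ against $N(\mu,1)$, with $\mu>0$, we have $p=q$ and $\log p(t)\sim-t^2/(8\mu^2)$. All three exponents are asymptotic to $2\mu\sqrt{2\log n}$. This agrees with the order found in [8] and with the numerical results in [3, 9].

**One heavy tail.** Take $\mu_-=0$ and $p(t)\sim t^{-r}$, with $r>0$. Then $P_e^*(n)=\exp(-\Theta(n^{1/(r+1)}))$. However, $L$ is bounded below, so (14) holds for some $B$ and gives $F(n)\sim\log n$.

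**Two unequal heavy tails.** Here both indices are needed. Take $p(t)\sim t^{-r}$ and $q(t)\sim\theta t^{-r}$, with $r>1$ and $0<\theta<1$. By the definition of $T$ and Corollary 1,
$$T(n)\sim n^{1/(r+1)},\qquad F(n)\sim\big((r+1)\theta n\big)^{1/(r+1)}.$$

To find $G$, fix $\delta>0$ and divide (4) by $t$. While both coordinates exceed $\delta$, we obtain an Euler scheme, with step $t^{-r-1}$ and uniformly vanishing relative error, for
$$\dot a=-\theta b^{-r},\qquad \dot b=-a^{-r},\qquad a(0)=b(0)=1.$$
Once a coordinate is below $\delta$, at most $\delta t/q(t)+1$ further steps are needed. The solution satisfies $a^{1-r}=\theta b^{1-r}+1-\theta$. Letting $t\to\infty$ and then $\delta\to0$ gives $N(t)\sim I\,t^{r+1}$, where
$$I=\int_0^1a^r\,db=\frac1\theta\int_0^1b^r\,da=\int_0^1\big(\theta b^{1-r}+1-\theta\big)^{-r/(r-1)}db.$$
Thus $G(n)\sim(n/I)^{1/(r+1)}$. In the interior of the curve we have $b<a<1$, so $I<1$ and $I<1/((r+1)\theta)$. Both restricted classes therefore lose a constant factor in the exponent.

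## 6. CONCLUSION

For i.i.d. observations with equivalent laws and an unbounded log-likelihood ratio, we have determined the optimal error probability of a one-bit tandem up to a logarithmic factor, and have used it to measure the value of the two indices in the optimal thresholds. Knowing the position can asymptotically at most double the exponent. Knowing the length can turn a polynomial decay into a stretched exponential one.

The second effect depends on the messages being binary. Under Assumption 1, a third symbol can serve as scratch memory, in the spirit of [1]. Run the alarm rule of Lemma 3 on consecutive segments of lengths $1,2,4,\ldots$. Let the message say whether there has been an alarm in the current segment, in the previous one only, or in neither, and decide $H_1$ in the first two cases. The previous segment has at least $n/4$ sensors, and $T(n/4)\ge T(n)/4$. This length-free strategy therefore has exponent at least $(1/8-o(1))G(n)$.

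Our length-free result assumes that one tail eventually dominates. We have not determined the best length-free rate when $p$ and $q$ overtake each other infinitely often.
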